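# The restricted isometry threshold for fixed-parameter recovery of sparse signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun proved that $\ell^q$-minimization, for a suitable $q>0$, recovers every $s$-sparse vector $\mathbf x$ from $\mathbf A\mathbf x$ whenever $\delta_{2s}(\mathbf A)<1$. We ask how much of this range can be reached by a decoder whose running time is a function of $s$ times a fixed polynomial in the input length. Let $\delta^*=(7+4\sqrt2)/17\approx0.7445$. For every fixed $\delta<\delta^*$, recovery under $\delta_{2s}(\mathbf A)\le\delta$ takes time $2^{O(s)}$ times a polynomial. For every fixed $\delta\in(\delta^*,1)$, no function of $s$ suffices, assuming the randomized Gap Exponential Time Hypothesis. Both results extend to $\delta_{ts}$ for every integer $t\ge2$.

## 1. Introduction and Main Results

Write $\Sigma_s$ for the set of vectors in $\mathbb R^n$ with at most $s$ nonzero entries. The *restricted isometry constant* $\delta_s(\mathbf A)$ of an $m\times n$ matrix $\mathbf A$ is the least $\delta\ge0$ such that
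$$(1-\delta)\|\mathbf x\|_2^2\le\|\mathbf A\mathbf x\|_2^2\le(1+\delta)\|\mathbf x\|_2^2\qquad\text{for all }\mathbf x\in\Sigma_s .$$
Fix an integer $t\ge2$ and a number $\delta\in(0,1)$. We study the following problem, whose solution is unique.

> **Problem $\mathcal R(t,\delta)$.** Given $s$, a rational matrix $\mathbf A$ and a rational vector $\mathbf z$, with the promise that $\delta_{ts}(\mathbf A)\le\delta$ and $\mathbf z=\mathbf A\mathbf x$ for some $\mathbf x\in\Sigma_s$, find $\mathbf x$.

The problem is *fixed-parameter tractable* if it can be solved in time $f(s)\Lambda^{O(1)}$ for some function $f$, where $\Lambda$ is the input length. Exhaustive search, which examines about $n^s$ supports, does not meet this requirement.

Sun [17] showed that for every $\delta<1$, problem $\mathcal R(2,\delta)$ is solved by
$$\min\|\mathbf y\|_q\quad\text{subject to}\quad\mathbf A\mathbf y=\mathbf z\tag{1.1}$$
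with an exponent $q$ of order $1-\delta$. He proposed (1.1) as a substitute for $\ell^0$-minimization. The best relation between $q$ and $\delta$, uniformly in $s$, is now known from the examples of Davies and Gribonval [4] and the theorem of Zhang and Li [19]. For $q=1$, Cai and Zhang [3] proved that $\delta_{ts}(\mathbf A)<\sqrt{1-1/t}$ is sufficient and sharp, so $\mathcal R(t,\delta)$ is solvable in polynomial time in that range. For larger $\delta$ the program (1.1) is nonconvex, and these theorems give no bound on the cost of recovery.

Set
$$\kappa_t=2t+2\sqrt{t(t-1)},\qquad \delta^*(t)=\frac{\kappa_t-1}{\kappa_t+1}.\tag{1.2}$$
In particular $\kappa_2=4+2\sqrt2$ and $\delta^*(2)=(7+4\sqrt2)/17$. Our first result is unconditional.

**Theorem 1.1.** *Let $t\ge2$ be an integer and $0<\delta<\delta^*(t)$. Then $\mathcal R(t,\delta)$ has a deterministic algorithm with running time $C^s\Lambda^{O(1)}$, where $C$ depends only on $t$ and $\delta$.*

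The algorithm is a branching form of orthogonal matching pursuit. Tree searches of this kind appear in [10, 15]. Here the number of columns selected at a node is allowed to vary, and the analysis reaches the threshold $\delta^*(t)$.

Our main result is that this threshold cannot be raised. It assumes the randomized form of the Gap Exponential Time Hypothesis of Dinur [6] and Manurangsi and Raghavendra [13], which we state in its usual bounded-occurrence version.

> **Gap-ETH.** There are constants $c_0,\gamma_0>0$ and $\Delta\ge1$ with the following property. Consider 3-CNF formulas in $N$ variables, each variable occurring in at most $\Delta$ clauses. No bounded-error randomized algorithm running in time $O(2^{c_0N})$ distinguishes the satisfiable formulas from those in which every assignment violates more than $\gamma_0N$ clauses.

**Theorem 1.2.** *Assume Gap-ETH. Let $t\ge2$ be an integer and $\delta^*(t)<\delta<1$. For every $a\ge1$ there is an integer $s$ such that no randomized algorithm solves all instances of $\mathcal R(t,\delta)$ of sparsity $s$ in time $O(\Lambda^a)$ with probability at least $2/3$. This remains true when $\mathbf x\in\{0,1\}^n$ and $m\le n$. In particular, $\mathcal R(t,\delta)$ is not fixed-parameter tractable.*

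In terms of the ratio $\kappa=(1+\delta)/(1-\delta)$, the condition of Cai and Zhang reads $\kappa<\kappa_t-1$. So, under Gap-ETH, allowing an arbitrary dependence on $s$ raises the admissible ratio by exactly $1$, at every order $t$.

Theorem 1.2 applies to every decoder, and hence to the one in [17].

**Corollary 1.3.** *Assume Gap-ETH. Let $\delta^*(2)<\delta<1$, and let $q$ be an exponent for which (1.1) recovers all $s$-sparse vectors whenever $\delta_{2s}(\mathbf A)\le\delta$, for every $s$. Then the minimizer of (1.1) cannot be computed in time $f(s)\Lambda^{O(1)}$ on the instances of $\mathcal R(2,\delta)$.*

The sharp curve of [4, 19] crosses $\delta^*(2)$ at $q\approx0.88$. Under Gap-ETH, no fixed-parameter algorithm matches the guarantees for smaller exponents. We do not decide the boundary case $\delta=\delta^*(t)$. Nor do we determine the threshold for polynomial time with unrestricted $s$: Theorem 1.1 gives polynomial time when $s=O(\log n)$.

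The published lower bounds known to us concern other promises. Without the restricted isometry property, sparse approximation is NP-hard [14]. There is low-degree evidence that certifying the property is hard [5], but a decoder need not certify it. Kelner, Koehler, Meka and Rohatgi [9] and Buhai, Ding and Tiegel [2] derive hardness of sparse regression with ill-conditioned designs from conjectures on negatively spiked sparse PCA. Lin, Mirrokni and Woodruff [12] use a small-set expansion hypothesis to limit how the output sparsity in approximate least squares can depend on the restricted condition number. Theorem 1.2 concerns noiseless data and constant sparsity, and it identifies the critical restricted isometry constant.

To prove Theorem 1.2, we turn a formula into a matrix satisfying
$$\|\mathbf A\mathbf g\|_2^2\approx\|\mathbf g\|_2^2-\frac{\langle\mathbf g,\mathbf x\rangle^2}{s}+\frac{\langle\mathbf g,\mathbf 1\rangle^2}{ts}\qquad(\mathbf g\in\Sigma_{ts}),\tag{1.3}$$
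up to scaling, without knowing the vector $\mathbf x\in\{0,1\}^n$. The first two terms are the negative spike of [2, 5, 9]. The support of $\mathbf x$ will be the set of lines in a hidden subspace over a finite field.

Several ingredients come from earlier work. Błasiok et al. [1] used indicators of subspaces as null vectors of subsampled Hadamard matrices. Our concentration lemma follows the multiscale use of Maurey's sampling method in [8, 16]. We need to remove the factors $\log s$ that occur there, and we do so under an extra tail condition. The encoding of formulas uses Hadamard-type codes as in [11], tests on small subspaces as in [7], and isolation as in [18].

## 2. Proofs

We prove Theorem 1.1 first and then Theorem 1.2. Corollary 1.3 is immediate from Theorem 1.2.

### 2.1. Proof of Theorem 1.1

We begin with two lemmas. Throughout this subsection, $1\le\kappa<\kappa_t$, and $L\ge t$ is an integer such that
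$$\kappa(1+1/L)<\kappa_t.\tag{2.1}$$

**Lemma 2.1.** *Let $\mathbf b_0,\dots,\mathbf b_L$ be vectors such that the Gram matrix of any $t$ of them has its eigenvalues in $[1,\kappa]$. Then $\langle\mathbf b_l,\mathbf b_0\rangle<\|\mathbf b_0\|_2^2$ for some $l\ge1$.*

*Proof.* Put $w=\|\mathbf b_0\|_2^2$ and suppose that $\langle\mathbf b_l,\mathbf b_0\rangle\ge w$ for all $l\ge1$. Let $\alpha$ be the average of $\|\mathbf b_l\|_2^2$ over $l\ge1$, and let $\beta$ be the average of $\langle\mathbf b_l,\mathbf b_{l'}\rangle$ over distinct $l,l'\ge1$. Averaging the upper eigenvalue bound over sums of $t$ vectors, and over differences of two vectors, gives
$$\alpha+(t-1)\beta\le\kappa,\qquad \alpha-\beta\le\kappa .$$
The mean of $\mathbf b_1,\dots,\mathbf b_L$ has squared norm $\beta+(\alpha-\beta)/L$. By the Cauchy–Schwarz inequality this is at least $w$. Hence $\beta\ge w-\kappa/L$.

Now pair $\mathbf b_0$ with $(t-1)^{-1/2}$ times a sum of $t-1$ other vectors, and average the Gram matrices of these pairs. We obtain
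$$\begin{pmatrix}w&c\\ c&\alpha+(t-2)\beta\end{pmatrix}\succeq\mathbf I\qquad\text{with } c\ge\sqrt{t-1}\,w.$$
Therefore $u=w-1>0$ and $\alpha+(t-2)\beta\ge1+(t-1)w^2/u$. Combining the estimates,
$$\kappa+\frac\kappa L\ge1+w+\frac{(t-1)w^2}{u}=2t+tu+\frac{t-1}{u}\ge\kappa_t,$$
which contradicts (2.1). ∎

**Lemma 2.2.** *Suppose that $\|\mathbf g\|_2^2\le\|\mathbf B\mathbf g\|_2^2\le\kappa\|\mathbf g\|_2^2$ for $\mathbf g\in\Sigma_{tr}$, and let $\mathbf x$ have support $S$ of size $r\ge1$. Put $\mathbf c=\mathbf B^T\mathbf B\mathbf x$, and list the indices in order of nonincreasing $|c_i|$. Then for some $1\le j\le r$, the first $(L+1)j$ indices (or all indices, if there are fewer) include at least $j$ elements of $S$.*

*Proof.* Suppose not, and let $i_1,\dots,i_r$ be the elements of $S$ in the order of the list. Then $i_j$ is preceded by at least $Lj$ indices outside $S$. We can therefore choose distinct indices $i(j,l)\notin S$, for $1\le j\le r$ and $1\le l\le L$, with $|c_{i(j,l)}|\ge|c_{i_j}|$. Taking $\operatorname{sgn}0=1$, put
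$$\mathbf u_l=\sum_{j=1}^r|x_{i_j}|\operatorname{sgn}(c_{i(j,l)})\,\mathbf e_{i(j,l)}.$$
The vectors $\mathbf x,\mathbf u_1,\dots,\mathbf u_L$ have equal norms and disjoint supports of size $r$. Moreover,
$$\langle\mathbf B\mathbf u_l,\mathbf B\mathbf x\rangle\ge\sum_j|x_{i_j}||c_{i_j}|\ge\|\mathbf B\mathbf x\|_2^2 .$$
Their images under $\mathbf B/\|\mathbf x\|_2$ contradict Lemma 2.1. ∎

*Proof of Theorem 1.1.* Take $\kappa=(1+\delta)/(1-\delta)$ and $L$ as in (2.1). We search a tree whose nodes carry sets $T$ of at most $s$ indices, starting with $T=\emptyset$. At a node, let $\Pi$ be the orthogonal projection onto the orthogonal complement of the columns $\mathbf a_i$, $i\in T$.

1. If $\Pi\mathbf z=\mathbf 0$, output the solution of $\mathbf A\mathbf y=\mathbf z$ supported on $T$, and stop.
2. Otherwise, list the indices outside $T$ in order of nonincreasing $|\langle\mathbf a_i,\Pi\mathbf z\rangle|$. For each $1\le j\le s-|T|$ and each $j$-element subset $T'$ of the first $(L+1)j$ indices, create the child $T\cup T'$.

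Any output is an $s$-sparse solution, so it equals $\mathbf x$. To see that there is an output, suppose that $T$ is a proper subset of $S=\operatorname{supp}\mathbf x$, and put $r=|S\setminus T|$. If $\mathbf g\in\Sigma_{tr}$ vanishes on $T$, then
$$\|\Pi\mathbf A\mathbf g\|_2^2=\min_{\operatorname{supp}\mathbf y\subset T}\|\mathbf A(\mathbf g+\mathbf y)\|_2^2$$
lies between $(1-\delta)\|\mathbf g\|_2^2$ and $(1+\delta)\|\mathbf g\|_2^2$, because $tr+|T|\le ts$. Apply Lemma 2.2 to the columns of $(1-\delta)^{-1/2}\Pi\mathbf A$ outside $T$ and to the restriction of $\mathbf x$ to those indices. It shows that some child of $T$ is contained in $S$. By induction the search reaches $S$, unless it stops earlier.

There are $2^s$ sequences of positive integers with sum at most $s$, and $\binom{(L+1)j}{j}\le(e(L+1))^j$. So the tree has at most $(2e(L+1))^s$ nodes. Each node requires rational linear algebra of polynomial bit complexity. ∎

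### 2.2. Proof of Theorem 1.2

The proof uses three lemmas. The first is a concentration inequality. The second converts a hidden subspace into a recovery problem, and the third converts a formula into a hidden subspace. Absolute values of vectors are taken entrywise.

**Lemma 2.3.** *For $c,\eta\in(0,1)$ there is $p_0>0$ such that the following holds for $0<p<p_0$ and $\theta=p^c$. Let $\boldsymbol\xi$ be a random vector in $\mathbb R^n$ with entries in a fixed two-element subset of $[-1,1]$. Let $\mathcal M$ be a set of vectors $\boldsymbol\mu$ satisfying*
$$\|\boldsymbol\mu\|_1\le1,\qquad \mathbb E\langle\boldsymbol\mu,\boldsymbol\xi\rangle^2\le p,\qquad \mathbb P\big(\langle|\boldsymbol\mu|,|\boldsymbol\xi|\rangle>\theta\big)\le p\theta.\tag{2.2}$$
*Let $\bar n\ge\max(n,10)$ and $m\ge p^{-1}\ln\bar n$. Then, with probability at least $1/2$, independent copies $\boldsymbol\xi_1,\dots,\boldsymbol\xi_m$ of $\boldsymbol\xi$ satisfy*
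$$\Big|\frac1m\sum_{i=1}^m\langle\boldsymbol\mu,\boldsymbol\xi_i\rangle^2-\mathbb E\langle\boldsymbol\mu,\boldsymbol\xi\rangle^2\Big|\le\eta p\qquad\text{for all }\boldsymbol\mu\in\mathcal M .$$

*Proof.* Write $\hat{\mathbb P}$ and $\hat{\mathbb E}$ for the empirical probability and expectation. Fix $\rho\in(0,1/2]$. Terms $o(p)$ refer to $p\to0$ with $c,\rho$ fixed, and are uniform in all other data.

*Step 1: a family of events.* For an integer $\nu\ge1$, let $\mathcal G_\nu$ be the set of averages of $\nu$ vectors from $\{\mathbf 0,\pm\mathbf e_1,\dots,\pm\mathbf e_n\}$. Consider the upper level sets of $|\langle\mathbf g,\boldsymbol\xi\rangle|$ and of $\langle\mathbf g,|\boldsymbol\xi|\rangle$, for $\mathbf g\in\mathcal G_\nu$. Each of these functions takes at most $2^\nu$ values, so there are at most $(12\bar n)^\nu$ nontrivial such events $E$.

For any real $\sigma$, the exponential Markov inequality gives
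$$\sigma\hat{\mathbb P}(E)\le(e^\sigma-1)\mathbb P(E)+3\nu p$$
except with probability at most $e^{-3\nu pm}\le\bar n^{-3\nu}$. Use this with $\sigma=\pm\rho$ and $\sigma=\ln(1/\theta)$. Since $3\sum_{\nu\ge1}(12/\bar n^2)^\nu<1/2$, with probability at least $1/2$ we have, for all $\nu$ and all these events,
$$|\hat{\mathbb P}(E)-\mathbb P(E)|\le\rho\,\mathbb P(E)+3\nu p/\rho,\tag{2.3}$$
$$\hat{\mathbb P}(E)\le\frac{\mathbb P(E)/\theta+3\nu p}{\ln(1/\theta)}.\tag{2.4}$$
Assume these inequalities from now on.

Fix $\boldsymbol\mu\in\mathcal M$, and put $f=\langle\boldsymbol\mu,\boldsymbol\xi\rangle$ and $F=\langle|\boldsymbol\mu|,|\boldsymbol\xi|\rangle$. Then $|f|\le F\le1$. Draw $\nu$ independent vectors, each equal to $\operatorname{sgn}(\mu_u)\mathbf e_u$ with probability $|\mu_u|$ and to $\mathbf 0$ with the remaining probability. Let $f_\nu$ be the inner product of their average with $\boldsymbol\xi$. Let $F_\nu$ be the inner product of the average of their absolute values with $|\boldsymbol\xi|$. For fixed $\boldsymbol\xi$, these are sample means with expectations $f$ and $F$. In both, each summand is bounded by $1$ in absolute value and has variance at most $F$.

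*Step 2: large values.* Put $\tau_0=\sqrt\theta$ and $C_0=16/c$. For $\tau\in[\tau_0,1]$ take $\nu=\lceil C_0/\tau\rceil$. Where $F\ge\tau$, Chebyshev's inequality shows that $F_\nu\ge\tau/2$ with probability at least $1/2$. Where $F\le\theta$, Chernoff's inequality bounds the probability of $F_\nu\ge\tau/2$ by
$$(2e\theta/\tau)^{\nu\tau/2}\le\theta^{C_0/8}=p^2\le p\theta,$$
provided $p$ is small. Apply (2.4) to $E=\{F_\nu\ge\tau/2\}$, average over the $\nu$ draws, and use (2.2). This gives
$$\hat{\mathbb P}(F\ge\tau)\le\frac{2(2p+3\nu p)}{\ln(1/\theta)}\le\frac{16C_0\,p}{\tau\ln(1/\theta)} .$$
Integrating this tail bound, and using (2.2) for the true distribution, we get
$$\hat{\mathbb E}[F^2;F\ge\tau_0]+\mathbb E[F^2;F\ge\tau_0]\le\frac{48C_0\,p}{\ln(1/\theta)}+p\theta=o(p).\tag{2.5}$$

*Step 3: small values.* For $\lambda\in[p,\tau_0]$ take $\nu=\lceil12\tau_0\ln(1/p)/(\rho\lambda)^2\rceil$. Where $F<\tau_0$, Bernstein's inequality bounds the probability of $|f_\nu-f|>\rho\lambda$ by
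$$2\exp\big(-\nu\rho^2\lambda^2/(4\tau_0)\big)\le p^2.$$
Let $\mathbb P_1,\mathbb P_2$ be $\mathbb P,\hat{\mathbb P}$ in either order. By (2.3), $\mathbb P_1(E)\le(1+2\rho)\mathbb P_2(E)+6\nu p/\rho$. Taking $E=\{|f_\nu|>\lambda\}$ and averaging over the draws yields
$$\mathbb P_1\big(|f|>(1+\rho)\lambda\big)\le(1+2\rho)\,\mathbb P_2\big(|f|>(1-\rho)\lambda\big)+\frac{6\nu p}\rho+3p^2+2(\mathbb P+\hat{\mathbb P})(F\ge\tau_0).$$
Multiply by $2\lambda$ and integrate over $[p,\tau_0]$. The term containing $\nu$ contributes $O(\rho^{-3}p\,\tau_0\ln^2(1/p))=o(p)$. The last two terms contribute $o(p)$ by (2.5). On the left, the omitted ranges $\lambda<p$ and $\lambda>\tau_0$ contribute $o(p)$, again by (2.5). Hence
$$\frac{\mathbb E_1f^2}{(1+\rho)^2}\le\frac{1+2\rho}{(1-\rho)^2}\,\mathbb E_2f^2+o(p).$$
This holds in both orders, and $\mathbb Ef^2\le p$. Therefore $|\hat{\mathbb E}f^2-\mathbb Ef^2|\le O(\rho)p+o(p)$. Choose $\rho$ small and then $p_0$ small. ∎

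Let $\mathbb F$ be the field with $Q$ elements. A *line* means a one-dimensional linear subspace. A subspace of dimension $D$ contains
$$s=\frac{Q^D-1}{Q-1}$$
lines. We say that a set $\mathcal L$ of lines in $\mathbb F^M$ *isolates* a $D$-dimensional subspace $W$ if all $s$ lines of $W$ belong to $\mathcal L$, while every other $D$-dimensional subspace contains at most $s/\sqrt Q$ lines of $\mathcal L$.

**Lemma 2.4.** *Fix integers $t,D\ge2$ and $\delta\in(\delta^*(t),1)$. For every sufficiently large fixed $Q$ there is a randomized procedure with the following properties. Given a set $\mathcal L$ of lines in $\mathbb F^M$, it produces in time $Q^MM^{O(1)}$ a rational matrix $\mathbf A$, with $O(M)$ rows and with columns indexed by $\mathcal L$, and a rational vector $\mathbf z$. If $\mathcal L$ isolates a $D$-dimensional subspace $W$, and $\mathbf x$ is the indicator of the lines of $W$, then with probability at least $Q^{-2M}/15$,*
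$$\delta_{ts}(\mathbf A)\le\delta\qquad\text{and}\qquad\mathbf A\mathbf x=\mathbf z .$$

*Proof.* Put $p=Q^{-D}$, $v=(Q-1)/Q^2$, $\bar n=Q^M$ and $m=\lceil p^{-1}\ln\bar n\rceil$. For $y\in\mathbb F^M$ define $\boldsymbol\xi(y)\in\mathbb R^{\mathcal L}$ by
$$\xi_u(y)=\mathbf 1\{y\perp u\}-1/Q,$$
where orthogonality refers to the standard bilinear form. Draw $y_1,\dots,y_m$ independently and uniformly. Let $\mathbf A$ have the $m$ rows $\lambda_1\boldsymbol\xi(y_i)^T$ and one further row $\lambda_2\mathbf 1^T$, and put
$$\mathbf z=(-\lambda_1/Q,\dots,-\lambda_1/Q,\ \lambda_2s)^T.$$
Here $\lambda_1,\lambda_2$ are rationals whose squares are within a factor $1\pm1/Q$ of $\sigma/(mv)$ and $\sigma/(ts)$ respectively, where $\sigma=(1+\delta^*(t))/2$.

With probability $(1-p)^m\ge e^{-2}\bar n^{-2}$, no $y_i$ lies in $W^\perp$. We condition on this event. The $y_i$ are then independent and uniform outside $W^\perp$, and $\mathbb P,\mathbb E$ will refer to this distribution. Each $y_i$ is orthogonal to exactly $(Q^{D-1}-1)/(Q-1)$ lines of $W$. Hence $\langle\boldsymbol\xi(y_i),\mathbf x\rangle=-1/Q$, and $\mathbf A\mathbf x=\mathbf z$.

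We verify (2.2) for all $\boldsymbol\mu=\mathbf g/\sqrt{ts}$, where $\mathbf g\in\Sigma_{ts}$ is a unit vector. Clearly $\|\boldsymbol\mu\|_1\le1$.

*The second moment.* For $y$ uniform on $\mathbb F^M$, the entries $\xi_u(y)$ are pairwise independent, with mean zero and variance $v$. For $y$ uniform on $W^\perp$, the entries with $u\subset W$ equal $1-1/Q$, and the others have mean zero and variance $v$. Therefore
$$(1-p)\,\mathbb E\langle\mathbf g,\boldsymbol\xi\rangle^2=v-p(1-1/Q)^2\langle\mathbf g,\mathbf x\rangle^2-p\zeta,\qquad0\le\zeta\le tsv.$$
Since $p(Q-1)s=1-p$, it follows that $\mathbb E\langle\boldsymbol\mu,\boldsymbol\xi\rangle^2\le p$ and
$$v^{-1}\,\mathbb E\langle\mathbf g,\boldsymbol\xi\rangle^2=1-\frac{\langle\mathbf g,\mathbf x\rangle^2}{s}+O(t/Q).\tag{2.6}$$

*The tail condition.* Put $\Theta(y)=\sum_{u\perp y}|\mu_u|$, so that $\langle|\boldsymbol\mu|,|\boldsymbol\xi|\rangle\le\Theta+1/Q$. Any subspace $U\ne W$ of dimension at most $D$ contains at most $s/\sqrt Q$ lines of $\mathcal L$. By the Cauchy–Schwarz inequality,
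$$\sum_{u\subset U}|\mu_u|\le Q^{-1/4}.\tag{2.7}$$
Let $r=5D+4$, and expand
$$\mathbb E\Theta^r=\sum_{u_1,\dots,u_r}|\mu_{u_1}\cdots\mu_{u_r}|\;\mathbb P(y\perp U),\qquad U=u_1+\dots+u_r .$$
Terms with $U=W$ vanish. Terms with $\dim U>D$ contribute at most $2Q^{-D-1}$ in total. In every other term, some $D$ of the positions span $U$, and the remaining $4D+4$ lines lie in $U$. By (2.7), these terms contribute at most $2^rQ^{-D-1}$. Thus $\mathbb E\Theta^r\le2^{r+1}p/Q$.

Take $\theta=Q^{-1/(2r+2)}$. Then $\theta=p^c$, where $c$ depends only on $D$. For large $Q$, Markov's inequality gives
$$\mathbb P\big(\langle|\boldsymbol\mu|,|\boldsymbol\xi|\rangle>\theta\big)\le\mathbb P(\Theta>\theta/2)\le2^{2r+1}Q^{-1/2}\,p\theta\le p\theta.$$

*The isometry constant.* Lemma 2.3 now applies, with any fixed $\eta$, once $Q$ is large. Note that $tsp/v\le4t$. By (2.6), with conditional probability at least $1/2$, all unit vectors $\mathbf g\in\Sigma_{ts}$ satisfy the precise form of (1.3):
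$$\|\mathbf A\mathbf g\|_2^2=\sigma\Big(1-\frac{\langle\mathbf g,\mathbf x\rangle^2}s+\frac{\langle\mathbf g,\mathbf 1\rangle^2}{ts}\Big)+O(t\eta+t/Q).\tag{2.8}$$

The expression in parentheses is at most $2$. For a lower bound, take a set $T$ of $ts$ coordinates containing the support of $\mathbf g$, adding dummy coordinates if necessary. Put $\mathbf a=\mathbf 1_T/\sqrt{ts}$, $\mathbf b=\mathbf x_T/\sqrt s$ and $\phi=\|\mathbf b\|_2^2\in[0,1]$. Then $\|\mathbf a\|_2=1$ and $\langle\mathbf a,\mathbf b\rangle=\phi/\sqrt t$. The least eigenvalue of $\mathbf a\mathbf a^T-\mathbf b\mathbf b^T$ is
$$\tfrac12\Big(1-\phi-\sqrt{(1+\phi)^2-4\phi^2/t}\Big)\ge-\sqrt{1-1/t},$$
because the radicand is nondecreasing on $[0,1]$ when $t\ge2$.

Since $1-\sqrt{1-1/t}=2/\kappa_t$, the main term of (2.8) lies in
$$[2\sigma/\kappa_t,\,2\sigma]=[1-\delta^*(t),\,1+\delta^*(t)].$$
Choosing $\eta$ small and then $Q$ large gives $\delta_{ts}(\mathbf A)\le\delta$. Finally, $e^{-2}/2>1/15$. ∎

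In the next lemma, $\gamma_0$ and $\Delta$ are the constants in Gap-ETH, and formulas are of the kind considered there.

**Lemma 2.5.** *Let $0<\varepsilon\le1/4$ and $a\ge1$. There is an integer $D\ge2$ such that, for every sufficiently large fixed $Q=2^b$, some randomized procedure has the following properties. Given a formula in $N$ variables, it produces a set $\mathcal L$ of lines in $\mathbb F^M$, where $Q^M=O(2^{\varepsilon N/a})$, in time $Q^MN^{O(1)}$. If the formula is satisfiable and $N$ is large, then with probability at least $2^{-11\varepsilon N}$ both of the following hold:*

1. *$\mathcal L$ isolates a $D$-dimensional subspace $W$.*
2. *From $W$ and the random choices of the procedure, one can compute in polynomial time an assignment violating at most $\gamma_0N$ clauses.*

*Proof.* Put $j_0=\lceil1/\varepsilon\rceil$. Choose $0<\gamma\le\varepsilon$ so small that $j_0\gamma\le\gamma_0/2$ and that there are at most $2^{\varepsilon N}$ sets of at most $j_0\gamma N$ clauses. Then set
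$$h=\lceil25\Delta/\gamma\rceil,\qquad J=\lceil8h/\varepsilon\rceil,\qquad K=\lceil aJ/\varepsilon\rceil,\qquad k=hK,\qquad D=Jk.$$
We take $Q$ large in terms of these constants. Asymptotic notation refers to $N\to\infty$ with all of them, including $Q$, fixed.

Color the variables with $2\Delta+1$ colors so that distinct variables in a clause have distinct colors. After adding $O(1)$ unused variables, split each color class into *blocks* of $Kb$ variables. We may thus assume that $N=KbR$, with $R$ blocks, and that the variables of each clause lie in distinct blocks.

Identify $\mathbb F$ with $\{0,1\}^b$. An assignment is then a tuple $\omega=(\omega_1,\dots,\omega_R)$ with $\omega_i\in\mathbb F^K$. A clause depends on one, two or three entries $\omega_{ij}$, with distinct $i$. We call these pairs $(i,j)$ its *positions*.

*Step 1: comparing exact and approximate solutions.* Assume that the formula is satisfiable. Let $Z_j$ be the number of assignments violating at most $j\gamma N$ clauses. Since $Z_0\ge1$ and $Z_{j_0}\le2^N$, we have $Z_{j+1}\le2^{\varepsilon N}Z_j$ for some $j<j_0$. At least $2^{-\varepsilon N}Z_j$ of the assignments counted by $Z_j$ violate exactly the same set of clauses.

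The procedure guesses this set and deletes it. The guess is correct with probability at least $2^{-\varepsilon N}$, and we assume that it is. For the remaining formula, let $Z$ count the satisfying assignments and $Z'$ those violating at most $\gamma N$ clauses. Then
$$Z'\le Z_{j+1}\le2^{2\varepsilon N}Z.\tag{2.9}$$
Until the last paragraph of the proof, clauses are those of the remaining formula.

*Step 2: encoding assignments by subspaces.* Put $d=R+k$. Choose independent, uniformly random linear maps
$$\pi_i:\mathbb F^d\to\mathbb F^K,\qquad\psi_i:\mathbb F^d\to\mathbb F\qquad(1\le i\le R).$$
A vector $u\in\mathbb F^d$ *probes* a clause if $\pi_i(u)=e_j$ for every position $(i,j)$ of the clause. Call $u$ *forbidden* in either of two cases:

- $\pi_i(u)=0$ and $\psi_i(u)=1$ for some $i$;
- $u$ probes a clause, and setting $\omega_{ij}=\psi_i(u)$ at its positions violates that clause.

A $k$-dimensional subspace $V$ is *clean* if it contains no forbidden vector. It is *almost clean* if it contains at most $Q^{k+2-J}$ forbidden vectors. For a satisfying assignment $\omega$, the equations
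$$\psi_i(u)=\langle\omega_i,\pi_i(u)\rangle\qquad(1\le i\le R)\tag{2.10}$$
define a subspace of dimension at least $k$ with no forbidden vector.

Call block $i$ *open* for $V$ if some $u\in V$ has $\pi_i(u)=0$ and $\psi_i(u)=1$. If block $i$ is not open, then $\psi_i$ vanishes on $V\cap\ker\pi_i$. So the $i$th equation in (2.10) holds on $V$ for some $\omega_i$. Choose such an $\omega_i$ by Gaussian elimination, and put $\omega_i=0$ for open blocks. This defines an assignment $\omega(V)$.

We claim that, with probability $1-o(1)$, every almost clean $V$ has these properties:

- (a) fewer than $8R/J$ blocks are open;
- (b) $\omega(V)$ violates at most $\gamma N$ clauses;
- (c) $\pi_i(V)\ne\mathbb F^K$ for fewer than $8R/h$ blocks.

We use a union bound over pairs $(V,E)$, where $\dim V=k$ and $E\subset V$ has at most $Q^{k+2-J}$ elements. The set $E$ stands for the forbidden vectors of $V$. There are $O(Q^{kR})$ such pairs.

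Fix a pair. Let $\chi:V\to\mathbb F^r$ be a uniformly random linear map with $r\le k/2$, and let $w\in\mathbb F^r$ be nonzero. Then
$$\mathbb P(\chi\text{ is not onto})\le Q^{-k/2},\qquad\mathbb P\big(\emptyset\ne\chi^{-1}(w)\subset E\big)\le Q^{-Jk/4}.\tag{2.11}$$
The first estimate is a union bound over the hyperplanes of $\mathbb F^r$. For the second, a nonempty fiber contains $k-r$ linearly independent vectors. Choose such a tuple uniformly from the fiber. By invariance under $GL(V)$, conditionally on the fiber being nonempty, this tuple is uniform among all independent $(k-r)$-tuples in $V$. It lies in $E$ with probability at most $(2Q^{2-J})^{k-r}\le Q^{-Jk/4}$.

For (a), apply (2.11) to $\chi=(\pi_i,\psi_i)$ and $w=(0,1)$. Different blocks are independent, so (a) fails with probability at most $O(Q^{kR})\,2^RQ^{-2kR}=o(1)$.

For (b), call a clause *unseen* if all vectors of $V$ that probe it lie in $E$. By (2.11), a given clause is unseen with probability at most $2Q^{-k/2}$. This event depends only on the maps $\pi_i$ of its blocks. Conditionally on all the $\pi_i$, the events "block $i$ is not open" are independent, and each has probability at most $Q^{K-k}$.

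There are at most $(1+\Delta Kb)^R$ families of clauses with pairwise disjoint sets of blocks. Consider the event that some pair $(V,E)$ satisfies (a) and has such a family of at least $8R/h$ unseen clauses. Its probability is at most
$$O(Q^{kR})\cdot2^RQ^{-(k-K)(1-8/J)R}\cdot(1+\Delta Kb)^R\big(2Q^{-k/2}\big)^{8R/h}\le O(1)\big[4(1+\Delta Kb)Q^{-2K}\big]^R=o(1).\tag{2.12}$$
Here we used $k=hK$ and $J\ge8h$.

Outside this event, take an almost clean $V$ satisfying (a), and let $E$ be its set of forbidden vectors. A maximal block-disjoint family of unseen clauses uses at most $24R/h$ blocks, and every unseen clause meets one of them. At most $R/h$ blocks are open. A clause avoiding all these blocks is probed by a vector $u\in V$ that is not forbidden. At its positions we have $\psi_i(u)=\omega(V)_{ij}$, so $\omega(V)$ satisfies it. Hence at most $(25R/h)\Delta Kb\le\gamma N$ clauses are violated, which proves (b).

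For (c), repeat (2.12) with the events $\pi_i(V)\ne\mathbb F^K$ in place of unseen clauses. This proves the claim.

*Step 3: counting subspaces.* Let $X$ and $X'$ be the numbers of clean and almost clean subspaces. Every satisfying assignment gives a clean subspace on which (2.10) holds. By (c), a given clean subspace arises from at most $Q^{8KR/h}\le2^{\varepsilon N}$ assignments. Thus $X\ge2^{-\varepsilon N}Z$.

To bound $X'$, count the triples $(V,I,\omega)$ such that $\dim V=k$, $|I|\ge(1-8/J)R$, the assignment $\omega$ violates at most $\gamma N$ clauses, and the equations (2.10) with $i\in I$ hold on $V$. By (a) and (b), every almost clean subspace occurs in such a triple. The expected number of triples is at most
$$O(Q^{kR})\,2^RZ'\,Q^{-k(1-8/J)R}=O\big(2^{R+8hN/J}Z'\big)=O\big(2^{3\varepsilon N/2}Z'\big).$$
By Markov's inequality, $X'\le2^{2\varepsilon N}Z'$ with probability $1-o(1)$. Together with (2.9), this gives
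$$X\ge1,\qquad X'\le2^{5\varepsilon N}X,\qquad X'\le2^{2N}.\tag{2.13}$$
Fix maps for which (a)–(c) and (2.13) hold.

*Step 4: keeping one subspace.* Let $P=(Q^k-1)/(Q-1)$, and let $\nu$ be the least positive integer with
$$2^{(1-\varepsilon)\nu P}\ge2^{\varepsilon N}X'.$$
By (2.13), we have $\varepsilon N\le\nu P\le3N+O(1)$ and $2^{\nu P}=O(2^{9\varepsilon N}X)$. The procedure guesses $\nu\in\{1,\dots,N\}$. It then *keeps* each line of $\mathbb F^d$ independently with probability $2^{-\nu}$.

For a clean subspace $V_0$, consider the event that:

- (i) all lines of $V_0$ are kept;
- (ii) every other almost clean subspace has fewer than $(1-\varepsilon/2)P$ kept lines;
- (iii) every $(k+1)$-dimensional subspace has fewer than $\sqrt Q\,P/2$ kept lines.

Condition on (i), which has probability $2^{-\nu P}$. Another $k$-dimensional subspace shares at most $P/Q\le\varepsilon P/2$ lines with $V_0$. So (ii) fails with probability at most $X'2^P2^{-(1-\varepsilon)\nu P}=o(1)$. There are $O(2^{2hN})$ subspaces of dimension $k+1$. So (iii) fails with probability
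$$O\big(2^{2hN}\,2^{-(\sqrt Q/2-1)\varepsilon N}\big)=o(1).$$
By (ii), the events for different $V_0$ are disjoint. One of them therefore occurs with probability at least $X2^{-\nu P}/2=\Omega(2^{-9\varepsilon N})$. Assume that it does.

*Step 5: the set $\mathcal L$.* Call a vector of $\mathbb F^d$ *admissible* if it is zero, or if it lies on a kept line and is not forbidden. Call $(u_1,\dots,u_J)\in(\mathbb F^d)^J$ *good* if every linear combination of $u_1,\dots,u_J$ is admissible. Put $M=Jd$, and let $\mathcal L$ consist of the lines spanned by nonzero good tuples. Then $Q^M=O(2^{JN/K})=O(2^{\varepsilon N/a})$, and $\mathcal L$ can be listed in the stated time.

All lines of $W=V_0^J$ belong to $\mathcal L$. Suppose that a $D$-dimensional subspace $U$ contains more than $s/\sqrt Q$ lines of $\mathcal L$. Then at least a fraction $Q^{-1/2}$ of its elements are good. We show that $U=W$.

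For $\lambda\in\mathbb F^J$, let $U_\lambda$ be the image of $U$ under $(u_j)\mapsto\sum_j\lambda_ju_j$. At least a fraction $Q^{-1/2}$ of $U_\lambda$ is admissible. If $\dim U_\lambda>k$, then at least a fraction $Q^{-1/2}/2$ of its lines are kept. Averaging over its $(k+1)$-dimensional subspaces, each of which has $QP+1$ lines, contradicts (iii). Thus $\dim U_\lambda\le k$ for all $\lambda$.

Since $\dim U=Jk$, the inclusion $U\subset U_{e_1}\times\dots\times U_{e_J}$ is an equality, and every factor has dimension $k$. The sum of the factors is $U_{(1,\dots,1)}$, which has dimension at most $k$. So the factors coincide, and $U=V^J$ with $\dim V=k$.

Let $\beta$ be the fraction of inadmissible vectors in $V$. Choose one nonzero $\lambda$ from each line of $\mathbb F^J$. For a uniformly random tuple in $V^J$, the resulting combinations are pairwise independent and uniform in $V$, and there are at least $Q^{J-1}$ of them. If $\beta>0$, Chebyshev's inequality shows that the tuple is good with probability at most $1/(\beta Q^{J-1})$. Hence $\beta\le Q^{3/2-J}$. So $V$ is almost clean, and at least a fraction $1-2\beta\ge1-\varepsilon/2$ of its lines are kept. By (ii), $V=V_0$. Thus $\mathcal L$ isolates $W$.

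Finally, $W$ determines $V_0$ and hence $\omega(V_0)$. By (b) and Step 1, this assignment violates at most $j_0\gamma N\le\gamma_0N/2$ clauses of the original formula. The factor $1/2$ absorbs the added variables. The overall probability of success is $\Omega(2^{-10\varepsilon N}/N)$, which exceeds $2^{-11\varepsilon N}$ for large $N$. ∎

*Proof of Theorem 1.2.* Fix $a\ge1$ and $0<\varepsilon<\min(1/4,c_0/12)$. Take $D$ from Lemma 2.5, applied with $a+2$ in place of $a$. Take $Q=2^b$ large enough for Lemmas 2.4 and 2.5, and put $s=(Q^D-1)/(Q-1)$. This number does not depend on $N$. Suppose that some decoder solves the instances of sparsity $s$ in time $O(\Lambda^a)$ with probability at least $2/3$.

Given a formula, run the procedures of Lemmas 2.5 and 2.4, and then run the decoder on $(\mathbf A,\mathbf z)$ for its allotted time. If $\mathbf A$ has fewer columns than rows, it has $O(N)$ columns, and we use exhaustive search instead, in time $N^{O(1)}$. From the span of the lines in the support of the output, attempt to compute an assignment as in Lemma 2.5. Accept if this produces an assignment violating at most $\gamma_0N$ clauses.

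A formula with no such assignment is never accepted. A satisfiable formula is accepted with probability $\Omega(2^{-11\varepsilon N}Q^{-2M})$. One trial takes time $Q^{aM}N^{O(1)}$. Repeating the trial $O(2^{11\varepsilon N}Q^{2M})$ times therefore distinguishes the two cases with bounded error in time
$$2^{11\varepsilon N}Q^{(a+2)M}N^{O(1)}\le2^{12\varepsilon N}N^{O(1)}=O(2^{c_0N}).$$
This contradicts Gap-ETH. The decoder was needed only for vectors $\mathbf x\in\{0,1\}^n$ and for matrices with no more rows than columns. ∎

## References

[1] J. Błasiok, P. Lopatto, K. Luh, J. Marcinek and S. Rao, An improved lower bound for sparse reconstruction from subsampled Hadamard matrices, *Proc. FOCS*, 2019.

[2] R.-D. Buhai, J. Ding and S. Tiegel, Computational-statistical gaps for improper learning in sparse linear regression, arXiv:2402.14103.

[3] T. T. Cai and A. Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, *IEEE Trans. Inform. Theory* 60 (2014).

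[4] M. E. Davies and R. Gribonval, Restricted isometry constants where $\ell^p$ sparse recovery can fail for $0<p\le1$, *IEEE Trans. Inform. Theory* 55 (2009).

[5] Y. Ding, D. Kunisky, A. S. Wein and A. S. Bandeira, The average-case time complexity of certifying the restricted isometry property, arXiv:2005.11270.

[6] I. Dinur, Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover, ECCC TR16-128, 2016.

[7] I. Dinur, S. Khot, G. Kindler, D. Minzer and M. Safra, Towards a proof of the 2-to-1 games conjecture?, *Proc. STOC*, 2018.

[8] I. Haviv and O. Regev, The restricted isometry property of subsampled Fourier matrices, *Proc. SODA*, 2016.

[9] J. A. Kelner, F. Koehler, R. Meka and D. Rohatgi, Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps, arXiv:2402.15409.

[10] S. Kwon, J. Wang and B. Shim, Multipath matching pursuit, *IEEE Trans. Inform. Theory* 60 (2014).

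[11] B. Lin, Constant approximating $k$-clique is W[1]-hard, *Proc. STOC*, 2021.

[12] H. Lin, V. Mirrokni and D. P. Woodruff, The condition-number barrier in sparse least squares, arXiv:2608.02588.

[13] P. Manurangsi and P. Raghavendra, A birthday repetition theorem and complexity of approximating dense CSPs, *Proc. ICALP*, 2017.

[14] B. K. Natarajan, Sparse approximate solutions to linear systems, *SIAM J. Comput.* 24 (1995).

[15] M. Rossi, A. M. Haimovich and Y. C. Eldar, Multi-branch matching pursuit with applications to MIMO radar, arXiv:1312.5765.

[16] M. Rudelson and R. Vershynin, On sparse reconstruction from Fourier and Gaussian measurements, *Comm. Pure Appl. Math.* 61 (2008).

[17] Q. Sun, Recovery of sparsest signals via $\ell^q$-minimization, arXiv:1005.0267.

[18] L. G. Valiant and V. V. Vazirani, NP is as easy as detecting unique solutions, *Theoret. Comput. Sci.* 47 (1986).

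[19] R. Zhang and S. Li, Optimal RIP bounds for sparse signals recovery via $\ell_p$ minimization, *Appl. Comput. Harmon. Anal.* 47 (2019).
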